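\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm,booktabs,enumitem,geometry}
\usepackage{algorithm,algorithmic,natbib,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\bw{\bm{w}}
\def\bg{\bm{g}}
\def\bG{\bm{G}}
\def\bxi{\bm{\xi}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cT{\mathcal{T}}
\def\savg{s_{\mathrm{avg}}}

\title{Multirate Asynchronous SGD for Arbitrarily Heterogeneous Data:\\
Below the Average Computation Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonconvex distributed learning with $n$ workers that hold arbitrarily
different data and need times $s_1\ge\dots\ge s_n$ per stochastic gradient. Known
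bounds on the time to reach $\E\|\nabla F\|^2\le\epsilon$ have the leading term
$L\Delta\sigma^2/(n\epsilon^2)$ multiplied by the largest $s_i$ (dual-delayed
asynchronous SGD) or by the average $s_i$ (Malenia SGD, Ringleader ASGD). The
average is optimal when only the global objective is smooth. We show that it is no
longer optimal when the local objectives are smooth too, and we find the quantity
that replaces it. If every local objective is $L$-smooth, this quantity is
$n^{-2}(\sum_i i^{1/3}s_i^{2/3})^{3/2}$, which never exceeds the average and can be
smaller by a factor of order $n$. It is attained by \textit{multirate extrapolated
asynchronous SGD (MEx-ASGD)}, which refreshes stale gradients at worker-specific
periods and extrapolates them. The analysis covers every ratio of local to global
smoothness. A lower bound for all randomized algorithms shows that the method is
optimal up to an absolute constant for every profile of computation times once
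$\epsilon\le\sigma^2/n^2$, and up to $\mathcal O(\sqrt{\log n})$ otherwise.
\end{abstract}

\section{Introduction}
Large models are commonly trained by many workers, each of which computes
stochastic gradients on its own data and reports them to a server. If the server
waits for all reports before each step, the slowest worker sets the pace.
\textit{Asynchronous SGD (ASGD)} removes this wait, but it overweights the fast
workers, and so it optimizes the wrong objective when the local data differ.

The dual-delayed ASGD (DuDe-ASGD) of \citet{wang2024} corrects this bias by
stepping along the average of the latest gradients of all workers. It needs no
similarity between the local objectives, but its rate is governed by the maximum
delay. Malenia SGD \citep{tyurin2023} and Ringleader ASGD \citep{maranjyan2025}
depend instead on the \textit{average} computation time in the leading term. This
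matches a lower bound of \citet{tyurin2023}, and it remains the benchmark in recent
work \citep{mahran2026,tyurin2026}.

However, that lower bound constrains only the smoothness of the global objective,
so one straggler may carry all of its curvature. If each local objective is
$L$-smooth, as in the analysis of DuDe-ASGD, a straggler contributes curvature at
most $L/n$. Its gradient then stays useful while the model moves a long way. We
determine how much can be gained from this.

\subsection{Our Contributions}
\begin{enumerate}[label=\arabic*),leftmargin=14pt]
\item We propose MEx-ASGD. It keeps the full aggregation of DuDe-ASGD and adds
worker-specific refresh periods, randomly timed model snapshots, and linear
extrapolation of the stored gradients.

\item We prove the rate of \citet[Theorem~1]{wang2024} with the maximum delay
replaced by a rank-weighted mean $S_2$ of the computation times
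(Theorem~\ref{thm:upper}). Up to an absolute constant, the resulting time
complexity is never worse than that of Malenia SGD or Ringleader ASGD. It can be
better by a factor of order $n$ in both the stochastic and the deterministic term.

\item We prove that no randomized algorithm can improve on $S_2$, for any
computation times and any ratio of local to global smoothness
(Theorem~\ref{thm:lower}). Three of the four terms in our complexity are matched up
to absolute constants. The deterministic term is matched up to $\sqrt{1+\ln n}$,
and we do not close this gap.
\end{enumerate}

\section{Problem Setup and Prior Art}
We consider the problem
\begin{equation}\label{eq:opt}
\min_{\bw\in\R^p}F(\bw)\coloneqq\frac1n\sum_{i=1}^nF_i(\bw),\qquad
F_i(\bw)\coloneqq\E_{\bxi_i\sim\mathbb P_i}[f_i(\bw;\bxi_i)].
\end{equation}
Only worker $i$ can evaluate $\nabla f_i(\bw;\bxi_i)$, and one evaluation takes it
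at most $s_i$ units of time. Communication and server computation are free, as in
\citet{mishchenko2022,tyurin2023}. We number the workers \textit{from slowest to
fastest}, $s_1\ge\dots\ge s_n>0$, and write $\savg\coloneqq\frac1n\sum_is_i$. The
goal is a random point $\widehat\bw$ with $\E\|\nabla F(\widehat\bw)\|^2\le\epsilon$.
Throughout, $L$ is a smoothness constant of $F$, $L_{\max}$ is a common smoothness
constant of the $F_i$, $\Delta$ bounds the initial gap, and $\sigma^2$ bounds the
gradient variance.

DuDe-ASGD stores one gradient per worker and takes a step at every arrival. If all
delays are at most $\tau_{\max}$ and the number of arrivals satisfies
$T\ge1024L\Delta n\tau_{\max}/\sigma^2$, then \citet[Theorem~1]{wang2024} bound the
average squared gradient norm by
\begin{equation}\label{eq:dude}
\mathcal O\Big(\sqrt{L\Delta\sigma^2\tau_{\max}/(nT)}\Big).
\end{equation}
Their smoothness assumption is stated for $F$, but their proof applies it to every
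$F_i$ (see their Lemma~3). Their setting is therefore $L_{\max}=L$. In wall-clock
time, \eqref{eq:dude} gives the same guarantee as synchronous SGD
\citep{maranjyan2025}.

Malenia SGD lets fast workers compute larger batches within a common round. It
needs time
\begin{equation}\label{eq:malenia}
\mathcal O\Big(\frac{L\Delta\sigma^2}{n\epsilon^2}\savg+\frac{L\Delta}{\epsilon}s_1\Big).
\end{equation}
Ringleader ASGD attains \eqref{eq:malenia} asynchronously, with a constant
$L'\in[L,L_{\max}]$ in place of $L$. Rescaled ASGD \citep{mahran2026} attains the
leading term without a gradient table, under local smoothness and bounded
heterogeneity. To our knowledge, \eqref{eq:malenia} is the best existing bound for
Problem~\eqref{eq:opt}, even when $L_{\max}=L$. Appendix~\ref{sec:related} discusses
other related work and the origins of our techniques.

\section{Multirate Extrapolated ASGD (MEx-ASGD)}
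The method divides the workers into
\begin{equation}\label{eq:k}
k\coloneqq\max\{1,\lceil nL/L_{\max}\rceil\}\in[n]
\end{equation}
\textit{teams}, namely $\cT_a\coloneqq\{a\}$ for $a<k$ and
$\cT_k\coloneqq\{k,\dots,n\}$. The main case is $L_{\max}=L$. There $k=n$ and every
worker runs on its own schedule. For $k<n$ the method is semi-asynchronous, since
the fastest workers share a schedule.

Team $a$ has a period $h_a\ge s_a$ and windows $I_a^m\coloneqq[mh_a,(m+1)h_a)$,
$m\in\mathbb Z$. The model follows a continuous, piecewise linear path $\bw(t)$,
with $\bw(t)=\bw^0$ for $t\le0$. Let $U_a^m$ be an independent uniform time in
$I_a^m$. During the next window $I_a^{m+1}$, the team uses fresh samples to compute
\begin{equation}\label{eq:G}
\bG_a^m\coloneqq\frac1n\sum_{i\in\cT_a}\frac1{b_i}\sum_{l=1}^{b_i}
\nabla f_i\big(\bw(U_a^m);\bxi_{i,l}^m\big),\qquad b_i\coloneqq\lfloor h_a/s_i\rfloor .
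\end{equation}
This estimates the mean gradient of the team over $I_a^m$. It becomes available at
the start of $I_a^{m+2}$, so the server extrapolates by two windows:
\begin{equation}\label{eq:iter}
\dot\bw(t)=-\eta\,\bg(t),\qquad
\bg(t)\coloneqq\sum_{a=1}^k\Big(3\bG_a^{\lfloor t/h_a\rfloor-2}-2\bG_a^{\lfloor t/h_a\rfloor-3}\Big).
\end{equation}
The vector $\bg$ is constant between reports. Thus \eqref{eq:iter} is an ordinary
gradient iteration whose step size is $\eta$ times the elapsed time.
Algorithm~\ref{algo} gives the details.

\begin{algorithm}[t]
\caption{MEx-ASGD}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bw^0$, horizon $T\ge s_1$, step size $\eta$, periods $h_1,\dots,h_k$
\STATE \textbf{Initialization:} During $[-T,0]$, each team computes $\bG_a^{-2}$ as in
\eqref{eq:G}, at $\bw^0$ and with batch sizes $\lfloor T/s_i\rfloor$. Set
$\bG_a^{-3}\coloneqq\bG_a^{-2}$, $\bg\leftarrow\sum_a\bG_a^{-2}$, and $t'\leftarrow0$
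\FOR{each pair $(a,m)$ with $0\le t\coloneqq mh_a<T$, in order of $t$}
\STATE Set $\bw(t)=\bw(t')-\eta(t-t')\bg$ and $t'\leftarrow t$
\STATE If $m\ge1$, receive $\bG_a^{m-2}$ and replace the term of team $a$ in $\bg$ by
$3\bG_a^{m-2}-2\bG_a^{m-3}$
\STATE Send $\bw(U_a^{m-1})$ to team $a$, which starts computing $\bG_a^{m-1}$
\ENDFOR
\STATE \textbf{Output:} $\widehat\bw=\bw(U)$, where $U$ is an independent uniform time in $[0,T]$
\end{algorithmic}
\end{algorithm}

The random times can be drawn in advance, and the snapshots recorded as the path
passes them. The server then stores $\mathcal O(k)$ vectors and performs
$\mathcal O(1)$ vector operations per message. The total running time is $2T$.

\section{Theoretical Analysis}
We use the following assumptions. None of them bounds the dissimilarity of the
local gradients.

\begin{assumption}\label{as:gap}
$F(\bw^0)-\inf F\le\Delta$ for some $\Delta>0$.
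\end{assumption}

\begin{assumption}\label{as:smooth}
Each $F_i$ is continuously differentiable. The gradient $\nabla F$ is
$L$-Lipschitz with $0<L<\infty$, and each $\nabla F_i$ is $L_{\max}$-Lipschitz with
$L_{\max}\in[L,\infty]$.
\end{assumption}
The value $L_{\max}=\infty$ is allowed. It imposes no local smoothness and gives $k=1$.

\begin{assumption}\label{as:noise}
Samples are drawn independently, and for all $i$ and $\bw$,
\[
\E\nabla f_i(\bw;\bxi_i)=\nabla F_i(\bw),\qquad
\E\|\nabla f_i(\bw;\bxi_i)-\nabla F_i(\bw)\|^2\le\sigma^2 .
\]
\end{assumption}

\begin{assumption}\label{as:time}
For every integer $b\ge1$, worker $i$ can compute $b$ stochastic gradients at a
given point within any time interval of length $bs_i$.
\end{assumption}

Our bounds depend on the computation times through
$Z\coloneqq\sum_{i\le k}i^{1/3}s_i^{2/3}$, $Y\coloneqq\sum_{i>k}s_i$, and
\begin{equation}\label{eq:S}
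S_0\coloneqq\max_{i\le k}\frac{is_i}{k},\qquad
S_1\coloneqq\frac1k\Big(\sum_{i\le k}is_i^2\Big)^{1/2},\qquad
S_2\coloneqq\frac1n\Big(\frac{Z^{3/2}}k+Y\Big).
\end{equation}
Lemma~\ref{lem:means} shows that $S_1\le s_1$ and $S_2\le\savg$ always. When
$L_{\max}=L$, it gives the stronger bounds
\[
S_1\le\savg,\qquad S_2\le\Big(\frac1n\sum_{i=1}^n\sqrt{s_i}\Big)^2 .
\]

\subsection{Convergence Analysis of MEx-ASGD}
Along the path \eqref{eq:iter}, the chain rule gives
\begin{equation}\label{eq:descent}
\frac{d}{dt}F(\bw)=-\frac\eta2\Big(\|\nabla F(\bw)\|^2+\|\bg\|^2-\|\bg-\nabla F(\bw)\|^2\Big).
\end{equation}
It therefore suffices to control the tracking error $\bg-\nabla F(\bw)$. The
staleness error of a team is proportional to its period. Adding these errors by the
triangle inequality would lose a logarithmic factor against the lower bound.
Extrapolation avoids this loss. It makes the running integral of each error
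telescope, so errors with very different periods are nearly orthogonal in time.

\begin{proposition}\label{prop:track}
Suppose that Assumptions \ref{as:smooth}--\ref{as:time} hold. Let $T\ge s_1$,
$h_1\ge\dots\ge h_k$, and $h_a\ge s_a$ for all $a$. Define
\[
\bar h\coloneqq\frac1k\Big(\sum_{a=1}^kah_a^2\Big)^{1/2},\qquad
\Sigma^2\coloneqq\frac{2\sigma^2}{n^2}\sum_{a=1}^k\sum_{i\in\cT_a}\Big(\frac{s_i}{h_a}+\frac{s_i}T\Big).
\]
Then, for every $\eta>0$,
\[
\E\int_0^T\|\bg(t)-\nabla F(\bw(t))\|^2dt
\le(64L\bar h\eta)^2\,\E\int_0^T\|\bg(t)\|^2dt+26\,T\Sigma^2 .
\]
\end{proposition}
The proof is in Appendix~\ref{app:track}. Choosing the periods to balance $\bar h$
against $\Sigma^2$ gives our main result.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:gap}--\ref{as:time} hold and $T\ge s_1$. Run
Algorithm~\ref{algo} with
\[
h_a=s_a+\lambda\big(Z(s_a/a)^{1/3}+Y\big),\qquad
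\lambda=\sqrt{\frac{\sigma^2T}{n^3L\Delta S_2}},\qquad
\eta=\frac1{64L\bar h}.
\]
Then
\[
\E\|\nabla F(\widehat\bw)\|^2\le
232\sqrt{\frac{L\Delta\sigma^2S_2}{nT}}+\frac{128L\Delta S_1}T+\frac{52\sigma^2\savg}{nT}.
\]
In particular, $\E\|\nabla F(\widehat\bw)\|^2\le\epsilon$ is reached in time
\begin{equation}\label{eq:time}
\mathcal O\Big(\frac{L\Delta\sigma^2}{n\epsilon^2}S_2+\frac{L\Delta}\epsilon S_1
+\frac{\sigma^2}{n\epsilon}\savg+s_1\Big).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The last two terms of \eqref{eq:time} are
the cost of one accurate estimate of $\nabla F(\bw^0)$. In \eqref{eq:malenia}, that
cost is paid $L\Delta/\epsilon$ times.

\subsection{Minimax Optimality}
For the lower bound we allow any randomized algorithm that knows all parameters
and acts on the answers it has received so far. Each worker holds at most one
query point at a time, and queries may be abandoned. Once worker $i$ has held a
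query $\bw$ for time $s_i$, it returns $\nabla f_i(\bw;\bxi_i)$ with a fresh sample.
Let $T^*$ be the infimum of the times by which, in every dimension, some algorithm
guarantees $\E\|\nabla F(\widehat\bw)\|^2\le\epsilon$ on all instances that satisfy
Assumptions \ref{as:gap}--\ref{as:noise}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $n$, $s_1,\dots,s_n$, $L$,
$L_{\max}$, $\Delta$, $\sigma$, and all $0<\epsilon\le cL\Delta$,
\[
T^*\ge c\Big(\frac{L\Delta\sigma^2}{n\epsilon^2}S_2+\frac{L\Delta}\epsilon S_0
+\frac{\sigma^2}{n\epsilon}\savg+s_1\Big).
\]
\end{theorem}
The proof is in Appendices \ref{app:hard} and \ref{app:lower}. The hard instance is
a chain of gates. Each group of workers hides a sequence of directions in its noise,
and different groups change direction at different rates along the chain. A gate
opens only when the directions found at its position have enough total weight. An
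algorithm must therefore track the gradient on many scales at once.

Lemma~\ref{lem:means} gives $S_1\le nS_2$ and $S_1\le S_0\sqrt{1+\ln k}$. Comparing
the two theorems term by term then yields the following.

\begin{corollary}\label{cor}
Let $\epsilon\le cL\Delta$. The complexity \eqref{eq:time} is minimax optimal up to
an absolute constant whenever $\epsilon\le\sigma^2S_2/(nS_1)$, and in particular
whenever $\epsilon\le\sigma^2/n^2$. In all cases it is optimal up to a factor
$\mathcal O(\sqrt{1+\ln k})$.
\end{corollary}

\subsection{Comparisons with Prior Works}
Table~\ref{tab} summarizes the bounds.

\begin{table}[t]
\centering\small
\caption{Time complexities up to absolute constants. The middle columns list the
coefficients of $\Delta\sigma^2/(n\epsilon^2)$ and $\Delta/\epsilon$. The DuDe-ASGD
row is the conversion of \citet{maranjyan2025}, who refer to the method as IA$^2$SGD.}
\label{tab}
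\begin{tabular}{lccc}
\toprule
\textbf{Algorithms}&\textbf{Stochastic}&\textbf{Deterministic}&\textbf{One-time cost}\\
\midrule
Synchronous SGD&$Ls_1$&$Ls_1$&--\\
DuDe-ASGD&$L_{\max}s_1$&$L_{\max}s_1$&--\\
Ringleader ASGD&$L'\savg$&$L's_1$&--\\
Malenia SGD&$L\savg$&$Ls_1$&--\\
\midrule
MEx-ASGD (Theorem~\ref{thm:upper})&$LS_2$&$LS_1$&$s_1+\savg\sigma^2/(n\epsilon)$\\
Lower bound (Theorem~\ref{thm:lower})&$LS_2$&$LS_0$&$s_1+\savg\sigma^2/(n\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Malenia SGD and Ringleader ASGD.}
For $\epsilon\le L\Delta$, the expression in \eqref{eq:time} is at most twice the one
in \eqref{eq:malenia}. For $k=1$ they have the same order, as the lower bound of
\citet{tyurin2023} requires. For a separation, take $L_{\max}=L$, $s_1=n^2$, and
$s_2=\dots=s_n=1$. Then $\savg\ge n$, while $S_2\le2^{3/2}$ and $S_1\le n+1$. Hence
\eqref{eq:time} is smaller than \eqref{eq:malenia} by a factor of order $n$, for
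every $\sigma$ and every $\epsilon\le L\Delta/n$.

\textbf{DuDe-ASGD.}
Theorem~\ref{thm:upper} also applies when time counts gradient arrivals, as in
\citet{wang2024}. Suppose that worker $i$ finishes a gradient at least once in
every $\tau_i$ arrivals. Their delay assumption gives this with
$\tau_i\le\tau_{\max}$. Finishing the current gradient and $b$ more takes at most
$(b+1)\tau_i$ arrivals, so Assumption~\ref{as:time} holds with $s_i=2\tau_i$. The
factor $\tau_{\max}$ in \eqref{eq:dude} is thus replaced by $S_2$. When
$L_{\max}=L$, we have $S_2\le2(\frac1n\sum_i\sqrt{\tau_i})^2$. For small $\epsilon$,
their Corollary~1 obtains the optimal sample complexity
$\mathcal O(L\Delta\sigma^2/\epsilon^2)$ when $\tau_{\max}=n$. We obtain it whenever
$S_2=\mathcal O(n)$, which allows one worker to have $\tau_1=n^3$.

\section{Conclusion}
Local smoothness changes the time complexity of learning from arbitrarily
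heterogeneous data. The coefficient of the leading term is the rank-weighted mean
$S_2$, and multirate aggregation with extrapolation attains it. Two questions remain.
The first is the exact coefficient of the deterministic term, which lies between
$S_0$ and $S_1$. The second is adaptivity: MEx-ASGD needs bounds on the computation
times, whereas Malenia SGD and Ringleader ASGD adapt to unknown and varying speeds.
Our results are theoretical, and we have not tested the method numerically.

\appendix
\section{Additional Related Works}\label{sec:related}
\textbf{Algorithmic Ingredients.}
Aggregating stored gradients goes back to \citet{blatt2007} and underlies MIFA
\citep{gu2021} and DuDe-ASGD. Batch sizes proportional to speed, as used within our
last team, come from Malenia SGD. Sampling a random point of a path to estimate a
mean gradient is used in nonsmooth optimization \citep{zhang2020,cutkosky2023}.
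Extrapolation from past values is classical in multirate integration
\citep{gear1984}, and it appears in distributed convex optimization
\citep{lan2018}. \citet{zhang2025} analyze a convex primal-dual method with
block-specific periods by bounding errors accumulated over each period.
Lemma~\ref{lem:orth} follows the standard almost-orthogonality argument of
Littlewood--Paley theory, and Lemma~\ref{lem:hardy} is a Hardy-type inequality.

\textbf{Lower Bounds.}
We borrow the chain structure from \citet{carmon2020}, Bernoulli masking from
\citet{arjevani2023}, and hidden random directions from \citet{woodworth2016} and
\citet{carmon2020}. The weighted gates, and the clock coordinate that couples the
scales, are new as far as we know. For $k=1$, Theorem~\ref{thm:lower} has the order
found by \citet{tyurin2023}. \citet{tyurin2026} shows that, for strongly convex
problems, a term proportional to $\savg\sigma^2/(n\epsilon)$ survives first- and
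second-order similarity assumptions. That term corresponds to our one-time cost.

\section{Proofs of Main Results}
We write $\|\cdot\|$ for the Euclidean or operator norm. The symbols
$\|\cdot\|_{L^2}$ and $\langle\cdot,\cdot\rangle_{L^2}$ refer to $L^2(\R;\R^p)$.

\subsection{Technical Lemmas}
\begin{lemma}\label{lem:means}
We have $S_1\le\frac1k\sum_{i\le k}s_i$ and $Z^{3/2}\le(\sum_{i\le k}\sqrt{s_i})^2$.
Moreover, $S_2\le\savg$, $S_1\le nS_2$, and $S_1\le S_0\sqrt{1+\ln k}$.
\end{lemma}
\begin{proof}
All sums run over $[k]$. Monotonicity gives $is_i\le\sum_js_j$, so
$\sum_iis_i^2\le(\sum_js_j)^2$. In the same way,
$Z=\sum_i(i\sqrt{s_i})^{1/3}\sqrt{s_i}\le(\sum_j\sqrt{s_j})^{4/3}$. By Cauchy--Schwarz,
$Z^{3/2}\le k\sum_js_j$, and hence $S_2\le\savg$. The numbers $kS_1$ and $Z^{3/2}$
are the $\ell_2$ norm and the $\ell_{2/3}$ quasi-norm of $(\sqrt i\,s_i)_{i\le k}$, so
$S_1\le Z^{3/2}/k\le nS_2$. Finally, $S_1^2=\sum_i(is_i/k)^2/i\le S_0^2(1+\ln k)$.
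\end{proof}

For $h>0$ and $\phi:\R\to\R^p$, let $\bar\phi^m$ be the mean of $\phi$ on
$I^m\coloneqq[mh,(m+1)h)$. Define the extrapolation error by
\[
(\cE_h\phi)(t)\coloneqq3\bar\phi^{m-2}-2\bar\phi^{m-3}-\phi(t),\qquad t\in I^m .
\]

\begin{lemma}\label{lem:orth}
Let $\phi,\vartheta:\R\to\R^p$ be Lipschitz, with derivatives that vanish outside a
bounded interval. For $0<h\le h'$,
\[
\|\cE_h\phi\|_{L^2}\le5h\|\dot\phi\|_{L^2},\qquad
|\langle\cE_h\phi,\cE_{h'}\vartheta\rangle_{L^2}|
\le48\,h^{3/2}h'^{1/2}\|\dot\phi\|_{L^2}\|\dot\vartheta\|_{L^2}.
\]
\end{lemma}
\begin{proof}
By homogeneity, assume $\|\dot\phi\|_{L^2}=\|\dot\vartheta\|_{L^2}=1$. Let
$\delta_m\coloneqq\bar\phi^m-\bar\phi^{m-1}$ and $\Lambda_m(t)\coloneqq(1-|t/h-m|)_+$.
Fubini's theorem gives $\delta_m=\int\Lambda_m\dot\phi$. Since $\int\Lambda_m=h$ and
$\sum_m\Lambda_m=1$, Cauchy--Schwarz yields
\begin{equation}\label{eq:delta}
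\sum_m\|\delta_m\|^2\le h\sum_m\int\Lambda_m\|\dot\phi\|^2=h .
\end{equation}
On $I^m$, the function $e\coloneqq\cE_h\phi$ equals
\begin{equation}\label{eq:e}
(2\delta_{m-2}-\delta_{m-1}-\delta_m)+(\bar\phi^m-\phi).
\end{equation}
By \eqref{eq:delta}, the first part has $L^2$ norm at most $4h$. The second part has
$L^2$ norm at most $h$, because
\begin{equation}\label{eq:poincare}
\|\bar\phi^m-\phi(t)\|^2\le h\int_{I^m}\|\dot\phi\|^2,\qquad t\in I^m .
\end{equation}
This proves the first claim.

Let $E(t)\coloneqq\int_{-\infty}^te$. The second part of \eqref{eq:e} has mean zero
on each window, and the first part telescopes. Therefore
\[
E(mh)=-h(2\delta_{m-2}+\delta_{m-1}).
\]
In particular, $E$ has compact support. Put $E_m\coloneqq\sup_{I^m}\|E\|$, so that
$E_m\le\|E(mh)\|+(h\int_{I^m}\|e\|^2)^{1/2}$. By \eqref{eq:delta} and the first claim,
\begin{equation}\label{eq:Em}
\Big(\sum_mE_m^2\Big)^{1/2}\le3h^{3/2}+5h^{3/2}=8h^{3/2},
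\qquad\text{and so}\qquad\|E\|_{L^2}\le8h^2 .
\end{equation}
The function $\cE_{h'}\vartheta$ has derivative $-\dot\vartheta$ between the points
$mh'$. At $mh'$ it jumps by $J_m=3\delta'_{m-2}-2\delta'_{m-3}$, where $\delta'_m$ is
the analogue of $\delta_m$ for $(\vartheta,h')$. By \eqref{eq:delta},
$\sum_m\|J_m\|^2\le25h'$. Integration by parts gives
\[
\langle e,\cE_{h'}\vartheta\rangle_{L^2}
=\langle E,\dot\vartheta\rangle_{L^2}-\sum_m\langle E(mh'),J_m\rangle .
\]
Since $h'\ge h$, the points $mh'$ lie in distinct windows of length $h$. By
\eqref{eq:Em}, the right-hand side is at most
$8h^2+40h^{3/2}h'^{1/2}\le48h^{3/2}h'^{1/2}$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:hardy}
For $h_1,\dots,h_k\ge0$, we have
$\sum_ah_a^2+2\sum_{b<a}h_a^{3/2}h_b^{1/2}\le4\sum_aah_a^2$.
\end{lemma}
\begin{proof}
The weighted AM--GM inequality gives
$h_a^{3/2}h_b^{1/2}\le\frac34(a/b)^{1/2}h_a^2+\frac14(b/a)^{3/2}h_b^2$. Comparison
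with integrals gives $\sum_{b:b<a}(a/b)^{1/2}\le2a-1$ and
$\sum_{a:a>b}(b/a)^{3/2}\le2b$. The total coefficient of $h_a^2$ is thus at most
$1+\frac32(2a-1)+a\le4a$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:track}}\label{app:track}
\begin{proof}
Let $\Phi_a\coloneqq\frac1n\sum_{i\in\cT_a}F_i$. If $k\ge2$, then \eqref{eq:k} gives
$L_{\max}/n\le L/(k-1)\le2L/k$. Also, $\Phi_k=F-\sum_{a<k}\Phi_a$. Hence
$\nabla\Phi_a$ is $L_a$-Lipschitz, where
\[
L_a\coloneqq2L/k\quad(a<k),\qquad L_k\coloneqq2L .
\]
The periods are nonincreasing, so $h_k^2\le2\bar h^2$. There are finitely many
updates, so all second moments below are finite by induction.

Extend the path by $\bw(t)=\bw(T)$ for $t>T$, and put
$\phi_a(t)\coloneqq\nabla\Phi_a(\bw(t))$. Then $\|\dot\phi_a\|\le L_a\|\dot\bw\|$
almost everywhere. Let $\bar\phi_a^m$ be the mean of $\phi_a$ on $I_a^m$, and let
$\zeta_a^m\coloneqq\bG_a^m-\bar\phi_a^m$. For $t\in[0,T)$,
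\[
\bg(t)-\nabla F(\bw(t))
=\underbrace{\sum_a(\cE_{h_a}\phi_a)(t)}_{X(t)}
+\underbrace{\sum_a\Big(3\zeta_a^{\lfloor t/h_a\rfloor-2}-2\zeta_a^{\lfloor t/h_a\rfloor-3}\Big)}_{N(t)} .
\]

\underline{Upper bounding $X$:} On every sample path, Lemmas \ref{lem:orth} and
\ref{lem:hardy} give
\[
\Big\|\sum_{a<k}\cE_{h_a}\phi_a\Big\|_{L^2}^2
\le48\cdot\frac{4L^2}{k^2}\cdot4\sum_aah_a^2\,\|\dot\bw\|_{L^2}^2
=768L^2\bar h^2\|\dot\bw\|_{L^2}^2 .
\]
Lemma~\ref{lem:orth} also gives
$\|\cE_{h_k}\phi_k\|_{L^2}^2\le200L^2\bar h^2\|\dot\bw\|_{L^2}^2$. Since
$\sqrt{768}+\sqrt{200}\le42$,
\begin{equation}\label{eq:X}
\|X\|_{L^2}^2\le1764L^2\bar h^2\|\dot\bw\|_{L^2}^2 .
\end{equation}

\underline{Upper bounding $N$:} Order the pairs $(a,m)$ with $m\ge-2$ by the right
endpoint $(m+1)h_a$ of their window, breaking ties arbitrarily. Attach to each pair
its random time and its samples. The path up to a time $t\le0$ is deterministic. The
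path up to a time $t>0$ depends only on pairs with $(m+2)h_a\le t$. Hence the path
on $I_a^m$ is determined by the pairs that precede $(a,m)$. Conditionally on these
pairs, $\bG_a^m$ has mean $\bar\phi_a^m$. The $\zeta_a^m$ with $m\ge-2$ are therefore
martingale differences, and so they are pairwise orthogonal.

Split $\zeta_a^m$ into the gradient noise and $\phi_a(U_a^m)-\bar\phi_a^m$. These two
parts are also orthogonal. Assumption~\ref{as:noise}, the bound
$\lfloor x\rfloor\ge x/2$ for $x\ge1$, and \eqref{eq:poincare} give
\[
\E\|\zeta_a^m\|^2\le\frac{2\sigma^2}{n^2}\sum_{i\in\cT_a}\Big(\frac{s_i}{h_a}+\frac{s_i}T\Big)
+h_aL_a^2\,\E\int_{I_a^m}\|\dot\bw\|^2 .
\]
By orthogonality,
\[
\E\|N(t)\|^2\le\sum_a\Big(9\,\E\|\zeta_a^{\lfloor t/h_a\rfloor-2}\|^2
+4\,\E\|\zeta_a^{\lfloor t/h_a\rfloor-3}\|^2\Big).
\]
This includes the case $t<h_a$, where $\zeta_a^{-3}=\zeta_a^{-2}$ and the term of
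team $a$ in $N(t)$ is $\zeta_a^{-2}$. We integrate over $[0,T]$ and use
$\sum_ah_a^2L_a^2\le(4+8)L^2\bar h^2$ to obtain
\begin{equation}\label{eq:N}
\E\int_0^T\|N\|^2\le13\,T\Sigma^2+156L^2\bar h^2\,\E\|\dot\bw\|_{L^2}^2 .
\end{equation}

Now combine \eqref{eq:X} and \eqref{eq:N} using $\|X+N\|^2\le2\|X\|^2+2\|N\|^2$. The
claim follows because $2(1764+156)\le64^2$ and
$\|\dot\bw\|_{L^2}^2=\eta^2\int_0^T\|\bg\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
The chosen periods are nonincreasing and satisfy $h_a\ge s_a$. Integrate
\eqref{eq:descent} over $[0,T]$ and apply Proposition~\ref{prop:track}. Since
$64L\bar h\eta=1$, the terms in $\|\bg\|^2$ cancel, and
\begin{equation}\label{eq:master}
\E\|\nabla F(\widehat\bw)\|^2=\frac1T\,\E\int_0^T\|\nabla F(\bw(t))\|^2dt
\le\frac{128L\Delta\bar h}T+26\Sigma^2 .
\end{equation}
We have $\sum_{a\le k}a(s_a/a)^{2/3}=Z$ and $\sum_{a\le k}a\le k^2$. Minkowski's
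inequality therefore gives
\[
\bar h\le S_1+\lambda(Z^{3/2}/k+Y)=S_1+\lambda nS_2 .
\]
If $\sigma=0$, then $\lambda=\Sigma=0$ and the proof is complete. Otherwise,
$\sum_{i\le k}s_i/h_i\le1/\lambda$ and $\sum_{i>k}s_i/h_k\le1/\lambda$, so
\[
\Sigma^2\le\frac{4\sigma^2}{n^2\lambda}+\frac{2\sigma^2\savg}{nT}.
\]
By the choice of $\lambda$,
\[
\frac{L\Delta\lambda nS_2}T=\frac{\sigma^2}{n^2\lambda}=\sqrt{\frac{L\Delta\sigma^2S_2}{nT}} .
\]
Substituting into \eqref{eq:master} gives the stated bound, with $128+104=232$.
Taking $T\ge s_1$ so that each of its terms is at most $\epsilon/3$ gives \eqref{eq:time}.
\end{proof}

\subsection{The Hard Instance}\label{app:hard}
A \textit{design} consists of disjoint nonempty groups $\cG_j\subseteq[n]$, shares
$\alpha_i>0$, amplitudes $\beta_j>0$, and integers $d_j\ge1$ such that
\begin{equation}\label{eq:design}
\sum_{i\in\cG_j}\alpha_i=1,\qquad\sum_j\beta_j^2=1,\qquad
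\sum_j\frac{\beta_j}{d_j}\le1,\qquad k\alpha_i\beta_j\le d_j\quad(i\in\cG_j).
\end{equation}
Fix a design, a chain length $M\ge1$, and a block dimension $D$. The variable is
$x=(\theta,y,z)$. It consists of a \textit{clock} $\theta\in\R$, chain blocks
$y_1,\dots,y_M\in\R^D$, and \textit{keys} $z_{j,r}\in\R^D$ for
$1\le r\le\lceil M/d_j\rceil$. We write $z_j=(z_{j,r})_r$ and
$r_j(m)\coloneqq\lceil m/d_j\rceil$. Block $y_m$ has a hidden unit direction $u_m$,
and key $z_{j,r}$ has a hidden unit direction $v_{j,r}$.

Fix smooth nondecreasing functions $\psi,\varphi:\R\to\R$ such that:
\begin{itemize}[leftmargin=14pt]
\item $\psi=0$ on $(-\infty,\frac14]$ and $\psi=1$ on $[\frac12,\infty)$;
\item $\varphi(t)=t$ on $[-1,1]$, $|\varphi(t)|\le\min\{|t|,2\}$, and $\varphi'$ has compact support.
\end{itemize}
Let $\chi(t)\coloneqq\psi(t+2)-\psi(t)\in[0,1]$. It equals $1$ on $[-1,0]$ and is
supported in $[-\frac74,\frac12]$. Thus each real number lies in the supports of at
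most three integer translates of $\chi$.

Let $K,r_0\ge1$ be constants to be chosen. For a unit vector $u\in\R^D$, define the
\textit{switch} $A_u$ and the \textit{pull} $P_u$ by
\[
A_u(y)\coloneqq\psi(\langle u,y\rangle)\kappa(y),\qquad
P_u(y)\coloneqq\varphi(\langle u,y\rangle)\kappa(y),\qquad
\kappa(y)\coloneqq1-\psi(\|y\|-r_0).
\]
For $m\in[M]$, put $\gamma_m\coloneqq A_{u_m}(y_m)\in[0,1]$ and
$\pi_m\coloneqq P_{u_m}(y_m)\in[-2,2]$. Also put $\pi_0\coloneqq0$,
$\gamma_m\coloneqq1$ for $m\le0$, and $\gamma_m\coloneqq0$ for $m>M$. With
$\omega(t)\coloneqq\psi(t+1)-\psi(t)$, let
$\bar\gamma(t)\coloneqq\sum_{m\in\mathbb Z}\omega(t-m)\gamma_m$. On $[m-1,m]$, this is a
convex combination of $\gamma_{m-1}$ and $\gamma_m$. Define
\begin{align*}
\Gamma_m&\coloneqq\psi\Big(\sum_j\beta_j^2\,A_{v_{j,r_j(m)}}\big(z_{j,r_j(m)}/\beta_j\big)\Big),\\
V&\coloneqq\int_0^\theta\big(1-2\bar\gamma(t)\big)\,dt,\\
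W&\coloneqq\sum_{m=1}^M\chi(\theta-m)\,\Gamma_m\big[\gamma_{m-1}(2+\pi_m)+\gamma_m(2+\pi_{m-1})\big],\\
H_j&\coloneqq-\beta_jd_j\sum_r\chi(\theta/d_j-r)\,P_{v_{j,r}}(z_{j,r}/d_j),\\
R&\coloneqq\tfrac12\|y\|^2+\tfrac12\|z\|^2+KV-3W,\qquad F\coloneqq R+\sum_jH_j .
\end{align*}
The term $V$ pushes the clock toward a place where the switches $\gamma_m$ change
from on to off. There $W$ pulls the next switch on, provided that the gate
$\Gamma_m$ is open. The terms $H_j$ pull on the keys that open this gate.

\begin{lemma}\label{lem:hard}
There are absolute constants $K,r_0,\ell\ge1$ such that the following hold for
every design, all $M$ and $D$, and all hidden directions.
\begin{enumerate}[label=(\alph*)]
\item $F$ and $R$ are $\ell$-smooth, and $R+n\alpha_iH_j$ is $(\ell n/k)$-smooth for $i\in\cG_j$.
\item $\|\nabla H_j\|\le\ell\beta_j$ everywhere, and $F(0)-\inf F\le\ell M$.
\item $\|\nabla F(x)\|\ge\frac14$ whenever $\gamma_M=0$.
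\end{enumerate}
\end{lemma}
\begin{proof}
We write $C$ for absolute constants that do not depend on $K$ or $r_0$.

\underline{Derivative bounds:} The functions $A_u$ and $P_u$ and their first two
derivatives are bounded by $C$, because $\kappa$ varies only where $\|y\|\ge1$. Also,
$|P_u(y)|\le\|y\|$. The argument of $\psi$ in $\Gamma_m$ involves one key for each
$j$. Its gradient in that key has norm at most $C\beta_j$, and its Hessian is block
diagonal with blocks bounded by $C$. Since $\sum_j\beta_j^2=1$ and at most three
terms of $W$ are nonzero near any point,
\begin{equation}\label{eq:W}
0\le W\le C,\qquad\|\nabla W\|+\|\nabla^2W\|\le C,\qquad\|\nabla_{z_{j,r}}W\|\le C\beta_j .
\end{equation}
The function $V$ is affine in $\gamma_1,\dots,\gamma_M$, with coefficients
$-2\int_0^\theta\omega(t-m)\,dt\in[-2,0]$. Its Hessian in $y$ is thus block diagonal
with bounded blocks. Moreover, $\partial_\theta V=1-2\bar\gamma(\theta)$ locally
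involves at most two blocks. It equals $-1$ for $\theta\le0$ and $1$ for
$\theta\ge M+1$. Hence
\begin{equation}\label{eq:V}
V\ge-(M+1),\qquad\|\nabla_{y_m}V\|\le C,\qquad\|\nabla^2V\|\le C .
\end{equation}
At most three terms of $H_j$ are nonzero near any point, and $d_j\ge1$. Hence
\begin{equation}\label{eq:H}
\|\nabla H_j\|\le C\beta_j,\qquad\|\nabla^2H_j\|\le C\beta_j/d_j,\qquad
|H_j|+|\partial_\theta H_j|\le C\beta_j\|z_j\| .
\end{equation}

\underline{Parts (a) and (b):} We take $\ell=CK$, with $K$ fixed below. Part (a) and
the bound on $\nabla H_j$ follow from \eqref{eq:design}--\eqref{eq:H}. By
Cauchy--Schwarz, $\sum_j|H_j|\le C\|z\|$, so $\frac12\|z\|^2+\sum_jH_j\ge-C$. Thus
$F\ge-K(M+1)-C$, while $F(0)\le0$.

\underline{Part (c), locating the clock:} Suppose that $\gamma_M=0$ and
$\|\nabla F(x)\|<\frac14$. Different $H_j$ involve different keys, so
$\|\nabla_zF-z\|\le C$, and therefore $\|z\|\le C$. By \eqref{eq:W}, \eqref{eq:H}, and
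Cauchy--Schwarz, $K|\partial_\theta V|\le C$. Fix $K$ so large that this forces
$|\partial_\theta V|\le\frac13$, that is, $\bar\gamma(\theta)\in[\frac13,\frac23]$.
Since $\bar\gamma=1$ on $(-\infty,0]$ and $\bar\gamma=0$ on $[M,\infty)$, there is
$m\in[M]$ with
\begin{equation}\label{eq:front}
\theta\in[m-1,m],\qquad\max\{\gamma_{m-1},\gamma_m\}\ge\tfrac13,\qquad
\min\{\gamma_{m-1},\gamma_m\}\le\tfrac23 .
\end{equation}
Then $\chi(\theta-m)=1$. As $d_j$ is an integer, also $\chi(\theta/d_j-r_j(m))=1$ for
all $j$. By \eqref{eq:W}--\eqref{eq:H}, we can now fix $r_0$ so large that, everywhere,
\begin{equation}\label{eq:r0}
\|\nabla_{y_a}F-y_a\|\le r_0-1,\qquad\|\nabla_{z_{j,r}}F-z_{j,r}\|\le(r_0-1)\beta_j .
\end{equation}
We also use that $F$ is nonincreasing in the value of each switch and each pull.
This holds because all factors in $W$ are nonnegative and the coefficients in $V$
and $H_j$ are nonpositive.

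\underline{Part (c), the gate is open:} Fix $j$ and $r=r_j(m)$, and suppose that
$A_{v_{j,r}}(z_{j,r}/\beta_j)<1$. We claim that
$\|\nabla_{z_{j,r}}F\|\ge\beta_j/2$. If $\|z_{j,r}\|\ge r_0\beta_j$, this follows from
\eqref{eq:r0}. Otherwise both cutoffs $\kappa$ of this key equal $1$ near $x$,
because $\beta_j\le1\le d_j$. Then $t\coloneqq\langle v_{j,r},z_{j,r}\rangle<\beta_j/2$,
and monotonicity gives
\[
\langle v_{j,r},\nabla_{z_{j,r}}F\rangle\le t-\beta_j\varphi'(t/d_j)\le-\beta_j/2 .
\]
The last step uses $\varphi'(t/d_j)=1$ if $t\ge-1$, and $\varphi'\ge0$ if $t<-1$. This
proves the claim. Since $\|\nabla F\|^2<\frac1{16}$, the sum of $\beta_j^2$ over such
$j$ is less than $\frac14$. Hence $\Gamma_m=1$.

\underline{Part (c), the contradiction:} Let $\{a,b\}=\{m-1,m\}$ with
$\gamma_b\ge\frac13$. We show that $\gamma_a=1$. This is clear if $a=0$. Otherwise,
\eqref{eq:r0} gives $\|y_a\|<r_0$. If $\gamma_a<1$, then
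$t\coloneqq\langle u_a,y_a\rangle<\frac12$, and
\[
\langle u_a,\nabla_{y_a}F\rangle\le t-3\gamma_b\varphi'(t)\le t-\varphi'(t)\le-\tfrac12,
\]
which is impossible. So $\gamma_a=1$. Exchanging $a$ and $b$ gives $\gamma_b=1$ as
well, contradicting \eqref{eq:front}.
\end{proof}

From now on, the hidden directions are independent and uniform on the unit sphere.
Call $x$ \textit{blind} to a direction $u$ if the corresponding block $y$ of $x$
satisfies $|\langle u,y\rangle|\le\|y\|/(5(r_0+1))$. This property is invariant
under scaling. It implies that the switch of $u$ vanishes in a neighborhood of $x$.
Indeed, the argument of the switch either has norm above $r_0+1$, or has inner
product at most $\frac15$ with $u$. If $u$ is uniform conditionally on $x$, Markov's
inequality gives
\begin{equation}\label{eq:blind}
\Pr[x\text{ is not blind to }u]\le25(r_0+1)^2/D .
\end{equation}

To \textit{rescale by $\mu>0$} means to replace every function $f$ by
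$\frac{64\epsilon}\mu f\big(\frac{\mu}{8\sqrt\epsilon}\,\cdot\big)$. This multiplies
values by $64\epsilon/\mu$, gradients by $8\sqrt\epsilon$, and Hessians by $\mu$. By
Lemma~\ref{lem:hard}(c), after rescaling,
\begin{equation}\label{eq:fail}
\Pr[\widehat\bw\text{ is blind to }u_M]\ge\tfrac12
\quad\Longrightarrow\quad\E\|\nabla F(\widehat\bw)\|^2\ge2\epsilon .
\end{equation}
In that case the algorithm fails for some fixed choice of the directions. The
starting point is always $\bw^0=0$.

\begin{lemma}\label{lem:count}
Let $M\coloneqq\lfloor L\Delta/(64\ell^2\epsilon)\rfloor\ge1$ and
$\nu\coloneqq64\ell^2n^2\epsilon/\sigma^2\in(0,\infty]$. For every design,
$T^*\ge1/(48Q)$, where
\[
Q\coloneqq\sum_j\beta_j^2\min\Big\{1,\frac{d_j}M\Big\}\sum_{i\in\cG_j}\frac{\rho_i}{s_i},
\qquad\rho_i\coloneqq\min\{1,\nu\alpha_i^2\beta_j^2\}\quad(i\in\cG_j).
\]
\end{lemma}
\begin{proof}
For $i\in\cG_j$, let $\xi\sim\mathrm{Bernoulli}(\rho_i)$ and
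\[
f_i(x;\xi)\coloneqq R(x)+\frac\xi{\rho_i}\,n\alpha_iH_j(x).
\]
For workers in no group, let $f_i\coloneqq R$. The global objective is $F$. Rescale
by $\mu=L/\ell$. By \eqref{eq:k}, $Ln/k\le L_{\max}$, so Lemma~\ref{lem:hard} gives
Assumptions \ref{as:gap} and \ref{as:smooth}. The gradient variance is at most
$64\epsilon(\ell n\alpha_i\beta_j)^2(1-\rho_i)/\rho_i\le\sigma^2$, which gives
Assumption~\ref{as:noise}. Below we use the unscaled coordinates.

Consider an algorithm that stops by time $T\le1/(48Q)$. Worker $i$ answers at most
$T/s_i$ queries. List all answered queries by completion time, breaking ties by
worker index. Each query, together with its worker, is a function of the random seed
of the algorithm and the earlier answers.

\underline{An ideal run:} We maintain a set $\cK$ of keys, initially empty. Let $m^*$
be the least $m\in[M]$ with
\[
\sum_j\beta_j^2\,\mathbf 1[(j,r_j(m))\in\cK]\le\tfrac14,
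\]
and let $m^*=M+1$ if there is none. Call $v_{j,r}$ \textit{exposed} if
$(j,r)\in\cK$, and call $u_m$ exposed if $m<m^*$. In the ideal run, a query $x$ to
worker $i$ is handled in two steps.
\begin{enumerate}[label=\arabic*),leftmargin=18pt]
\item Draw $\xi$. Return the gradient of $f_i(\cdot;\xi)$ with the switches of all
unexposed directions replaced by zero.
\item If $i\in\cG_j$ and $\xi=1$, add to $\cK$ the at most three keys $(j,r)$ with
$\theta/d_j-r\in\operatorname{supp}\chi$.
\end{enumerate}
After the replacement in step 1, term $m^*$ of $W$ vanishes because its gate is
zero. All later terms vanish because both of their switches are zero. So the
modified $R$ involves only exposed directions. Also, $\nabla H_j(x)$ involves only
the directions of the keys named in step 2. Each answer is thus a function of the
query, of $\xi$, and of the directions exposed after step 2.

The choice of which directions to expose depends only on the past and on $\xi$. By
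induction, the unexposed directions remain independent and uniform given the seed,
the values of $\xi$ so far, and the exposed directions. The numbers of answered
queries and of directions are bounded independently of $D$. By \eqref{eq:blind} and
a union bound, for large $D$ the following event has probability at least $\frac34$:
each answered query, and the output, is blind to all directions that are unexposed
at its turn. Couple the real run to the ideal run by using the same randomness. On
this event the replaced switches already vanish near each query, so by induction the
two runs coincide.

\underline{Counting keys:} Let $N_j$ be the final number of keys $(j,r)$ in $\cK$.
Each $\xi$ is drawn after its query is determined, so
$\E N_j\le3T\sum_{i\in\cG_j}\rho_i/s_i$. A key $(j,r)$ occurs in at most
$\min\{d_j,M\}$ gates. If $m^*=M+1$, summing over the $M$ gates gives
$\sum_j\beta_j^2\min\{d_j,M\}N_j>M/4$. By Markov's inequality, this has probability
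at most $12TQ\le\frac14$.

Hence, with probability at least $\frac12$, the two runs coincide, $u_M$ is
unexposed, and the output is blind to $u_M$. Now apply \eqref{eq:fail}.
\end{proof}

\begin{lemma}\label{lem:latency}
For every $q\in[k]$, we have $T^*\ge M_qs_q$, where
$M_q\coloneqq\lfloor qL\Delta/(64k\ell^2\epsilon)\rfloor$.
\end{lemma}
\begin{proof}
Assume $M_q\ge1$, and build $F$ with $M=M_q$ from any design. Give the noiseless
function $\frac nqF$ to each of the workers $1,\dots,q$, and the zero function to the
others. Rescale by $\mu=qL/(k\ell)$. By Lemma~\ref{lem:hard} and $Ln/k\le L_{\max}$,
Assumptions \ref{as:gap}--\ref{as:noise} hold. Consider an algorithm that stops at a
time $T<Ms_q$.

No worker $i\le q$ answers before time $s_q$. For $1\le m<M$, an answer of such a
worker in $[ms_q,(m+1)s_q)$ belongs to a query issued before time $ms_q$. That query
is the point $x_{i,m}$ which the worker holds just before $ms_q$; we put $x_{i,m}=0$
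if there is no such point. In an ideal run, answer this query with
$\gamma_m,\dots,\gamma_M$ replaced by zero. All terms of $W$ after the $m$-th then
vanish, so the answer does not involve $u_{m+1},\dots,u_M$.

By induction, $x_{i,m}$ is independent of $u_m,\dots,u_M$, and the output is
independent of $u_M$. By \eqref{eq:blind}, for large $D$ all these points are blind
to the respective directions with probability at least $\frac12$. On that event the
real and ideal runs coincide, and \eqref{eq:fail} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
Take $c\le1/(64\ell^2)$. Then $M\ge1$ and $M\ge L\Delta/(128\ell^2\epsilon)$ in
Lemma~\ref{lem:count}. It suffices to bound $T^*$ below by each term separately.

\underline{The terms $s_1$ and $S_0$:} Use one group $\cG_1=\{1\}$ with
$\alpha_1=\beta_1=1$ and $d_1=k$. Then $Q\le1/s_1$, so $T^*\ge s_1/48$. Together with
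Lemma~\ref{lem:latency}, this gives, for every $q\in[k]$,
\[
49\,T^*\ge(M_q+1)s_q\ge\frac{L\Delta}{64\ell^2\epsilon}\cdot\frac{qs_q}k .
\]
The remaining terms vanish if $\sigma=0$, so assume $\sigma>0$.

\underline{The term $\savg$:} Use $n$ singleton groups with $\alpha_i=1$,
$\beta_i^2=s_i/(n\savg)$, and $d_i=n$. Then \eqref{eq:design} holds, and
$Q\le\nu\sum_i\beta_i^4/s_i=\nu/(n\savg)$. Hence $T^*\ge n\savg/(48\nu)$, which is a
constant multiple of $\sigma^2\savg/(n\epsilon)$.

\underline{The part $Y$ of $S_2$:} Let $\tilde s_i\coloneqq\min\{s_i,s_k\}$ and
$\tilde Y\coloneqq\sum_{i=1}^n\tilde s_i=ks_k+Y$. Use one group $\cG_1=[n]$ with
$\beta_1=d_1=1$ and $\alpha_i=\tilde s_i/\tilde Y\le1/k$. Then \eqref{eq:design}
holds, and $Q\le\frac\nu M\sum_i\alpha_i^2/\tilde s_i=\nu/(M\tilde Y)$. Hence
\begin{equation}\label{eq:lbY}
T^*\ge\frac{MY}{48\nu}.
\end{equation}

\underline{The part $Z$ of $S_2$:} For $0\le j\le\lfloor\log_2k\rfloor$, let
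$\cG_j\coloneqq\{i:2^{j-1}<i\le2^j\}$ and $n_j\coloneqq|\cG_j|$. Then $n_j\ge2^{j-1}$
and $\sum_jn_j\le k$. Put
\[
B_j\coloneqq4^js_{2^j},\qquad B\coloneqq\Big(\sum_jB_j^{2/3}\Big)^{3/2},\qquad
\hat\beta_j\coloneqq(B_j/B)^{1/3},
\]
so that $\sum_j\hat\beta_j^2=1$. Splitting the sum $Z$ over the ranges
$2^j\le i<2^{j+1}$ gives $Z\le2^{1/3}\sum_jB_j^{2/3}$. Thus $B\ge Z^{3/2}/2$.

Discard the groups with $\hat\beta_j<n_j/(2k)$. Their total weight
$\sum\hat\beta_j^2$ is at most $\frac14$. Normalize the remaining $\hat\beta_j$ to
obtain $\beta_j$ with $\sum_j\beta_j^2=1$. Then
\[
\beta_j\ge\frac{n_j}{2k},\qquad\beta_j^3\le(4/3)^{3/2}\frac{B_j}B\le\frac{2B_j}B .
\]
Set $\alpha_i=1/n_j$ on $\cG_j$ and $d_j=\lceil k\beta_j/n_j\rceil\le2k\beta_j/n_j$.
Then $\beta_j/d_j\le n_j/k$, so \eqref{eq:design} holds. We have $s_i\ge s_{2^j}$ on
$\cG_j$ and $n_j^2s_{2^j}\ge B_j/4$. Therefore
\[
Q\le\sum_j\beta_j^2\cdot\frac{2k\beta_j}{n_jM}\cdot\frac{\nu\beta_j^2}{n_js_{2^j}}
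\le\frac{8k\nu}M\sum_j\frac{\beta_j^5}{B_j}
\le\frac{16k\nu}{MB}\le\frac{32k\nu}{MZ^{3/2}} .
\]
Lemma~\ref{lem:count} gives $T^*\ge MZ^{3/2}/(1536k\nu)$. Averaging this with
\eqref{eq:lbY} yields
\[
T^*\ge\frac{MnS_2}{3072\,\nu}
\ge\frac1{3072\cdot128\cdot64\,\ell^4}\cdot\frac{L\Delta\sigma^2}{n\epsilon^2}\,S_2 ,
\]
which completes the proof.
\end{proof}

\end{document}
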